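\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[algoruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ones}{{\bf 1}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bsu}{{\bm u}}
\newcommand{\wt}{\widetilde}
\newcommand{\dz}{\,\frac{dz}{z}}

\title{On the number of cancellation-free matrix operations needed for the square root of a singular M-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A=I-N$, where $N$ is an $n\times n$ stochastic matrix with positive diagonal and spectral gap $\delta$. We ask how many matrix operations are needed to approximate $A^{1/2}$ with component-wise relative error $\epsilon$, if only sums and products of nonnegative matrices, inversions of M-matrices and rank-one shifts are allowed. We give a quadratically convergent iteration, free of inversions and shifts, that takes $O(\log(n/\delta)+\log\log(1/\epsilon))$ products. Conversely, if $N$ is symmetric and irreducible, the number of products and inversions of any such algorithm grows at least linearly with the number of well-separated scales in the spectrum of $A$, even if its parameters are tuned to $A$. At fixed accuracy, the two bounds have the same order for paths and for a family of graded graphs. For the latter this order is $n$, while the scaled Newton iteration, which subtracts, takes $O(\log n)$ operations. With tuned parameters, the worst-case cost over irreducible matrices is exactly $\lfloor n/2\rfloor-1$. These results concern exact arithmetic. We also bound the rounding errors of a restarted form of the iteration.
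\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the cost of computing all the entries of the square root of a singular M-matrix to high relative accuracy. The model case is a graph Laplacian, normalized as $A=I-N$ with $N$ stochastic. Its principal square root is $A^{1/2}=I-G$, where $G$ is stochastic and solves $X^2-2X+N=0$ \cite{as82}. The entries of $G$ may differ by many orders of magnitude, and the usual way to obtain the small ones accurately is to avoid cancellation.

Bini, Iannazzo, Meini and Meng have designed several algorithms on this principle. In \cite{uno} they give a cancellation-free form of Cyclic Reduction (CR) \cite{meini}, where M-matrices are inverted by the GTH-like algorithm \cite{alfa}. For singular $A$ it converges linearly. A rank-one shift restores quadratic convergence, but their cancellation-free version of the shift needs a positive column in $N$. In \cite{due} they turn to the natural iteration $X_{k+1}=\frac12(X_k^2+N)$ and the U-based iteration $X_{k+1}=(2I-X_k)^{-1}N$, and prove that these converge linearly, rather than sublinearly, when $X_0$ is stochastic. In their tests the natural iteration takes less time than CR, largely because it needs no inversion. However, its rate tends to one with the spectral gap $\delta$ of $N$. For a symmetric $N$ with nonnegative spectrum and $X_0=I$, the rate is $1-\sqrt\delta$.

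This trade-off raises a question. \emph{What is the least number of cancellation-free matrix operations that gives $A^{1/2}$, and are inversions needed to reach it?} In particular, suitably scaled Newton iterations take a number of steps of order $\log\log(1/\delta)$ on symmetric problems \cite{bx,gawlik}, and one may wonder whether they can be rearranged, as CR was, so that nothing cancels.

To answer, we introduce \emph{positive programs}. These are algorithms made of sums and products of nonnegative matrices, inversions of M-matrices and rank-one shifts; their cost is the number of products and inversions. We prove the following.
\begin{itemize}
\item An iteration with five products per step, and no inversion or shift, converges quadratically for any zero pattern of $N$. It attains component-wise relative error $\epsilon$ at cost $O(\log(n/\delta)+\log\log(1/\epsilon))$, however small the entries of $G$ are (Theorem~\ref{th:upper}).
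\item For \emph{every} symmetric irreducible $N$, the cost of a positive program grows at least linearly with the number of well-separated eigenvalues of $A$ (Theorem~\ref{th:lower}). This is our main result. It allows the scalar parameters to depend on $N$ in any way.
\item At fixed accuracy, the two bounds have the same order on paths and on certain graded graphs, so that inversions save at most a constant factor there. On the graded graphs, positive programs need exponentially more operations than the scaled Newton iteration (Corollaries~\ref{cor:tight} and~\ref{cor:gap}).
\item With freely chosen parameters, the worst-case cost for irreducible matrices of order $n$ is exactly $\lfloor n/2\rfloor-1$ (Theorem~\ref{th:exact}).
\end{itemize}
The lower bounds concern operations on whole matrices. They say nothing about algorithms that act on individual entries or submatrices, or that use further subtractions which happen to be harmless.

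Some ingredients have a history. Refining an approximate inverse inside Newton's method is due to Ulm and Moser, see \cite{hald}, and is used for combinatorial generating functions in \cite{pss}. Newton's method for equations with nonnegative coefficients is studied in \cite{ekl}. Inversion-free iterations for the matrix square root are known \cite[Chapter 6]{higham}, \cite{zhu}, but the classical one, by Newton and Schulz, multiplies matrices with entries of both signs. Our way of removing the slowdown caused by the singularity is prompted by the stochastic initialization of \cite{due}. As for lower bounds, Fomin, Grigoriev and Koshevoy \cite{fgk} proved that subtraction can give an exponential saving in the exact evaluation of a rational function. Their argument bounds degrees, and cannot separate $\log(1/\delta)$ from $\log\log(1/\delta)$ here, since scaled and unscaled Newton iterates have the same degree. Our argument is closer in spirit to counting the pieces of a piecewise linear approximation of $\sqrt z$ \cite{ms}. We show that each operation can bend the graph of a function, drawn in logarithmic scales, only by a bounded amount. We know of no earlier lower bound that separates cancellation-free from general matrix iterations for this problem.

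Section~\ref{sec:prel} defines positive programs and collects some estimates. The iteration is analyzed in Section~\ref{sec:iter} and the lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:sharp} compares the two bounds. Rounding errors, which are ignored until then, are the subject of Section~\ref{sec:round}, and Section~\ref{sec:concl} contains closing remarks.

\section{Preliminaries}\label{sec:prel}
Inequalities and absolute values of matrices are meant entry by entry, $\rho(\cdot)$ is the spectral radius, and $\ones=(1,\ldots,1)^\top$. Let $A\ne0$ be an M-matrix with $A\bsu=0$ for some $\bsu>0$. A diagonal similarity and a scaling, which do not affect component-wise relative errors, bring it to the form
\[
 A=I-N,\qquad N\ge0,\quad N\ones=\ones,\quad \operatorname{diag}(N)>0,
\]
which we assume from now on. The eigenvalue $1$ of a stochastic matrix is semisimple. By Gershgorin's theorem the other eigenvalues of $N$ have modulus less than one, and we denote by $1-\delta$ the largest of these moduli. We have $G=g(N)$, where
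\[
 g(x)=1-\sqrt{1-x}=x\Phi(x),\qquad \Phi(x)=\sum_{j\ge0}\frac{1}{j+1}\binom{2j}{j}\frac{x^j}{2^{2j+1}},\qquad \Phi(1)=1.
\]
The coefficient of $x^j$ in $\Phi$ is at least $2^{-2j-1}$. Hence, for any $n\times n$ stochastic matrix $P$,
\begin{equation}\label{eq:phi}
 (I+P)^{n-1}\le(8/\theta)^n\,\Phi(\theta P),\qquad 0<\theta\le1.
\end{equation}

\subsection{Positive programs}
A \emph{positive program} starts from $I$ and $N$ and builds a finite list of nonnegative matrices. Each new matrix is obtained from earlier ones $P,P_1,P_2$ by one of these steps:
\begin{itemize}
\item[(a)] a combination $\alpha_1P_1+\alpha_2P_2$, with $\alpha_1,\alpha_2\ge0$;
\item[(b)] a shift $P+\ones\bw^\top$, with any real $\bw$ for which the result is nonnegative;
\item[(c)] a product $P_1P_2$;
\item[(d)] an inversion $(\alpha I-P)^{-1}$, with $\alpha>\rho(P)$.
\end{itemize}
The \emph{cost} is the number of steps (c) and (d); the other steps take only $O(n^2)$ arithmetic operations. The scalars and the vectors $\bw$ may depend on $N$, and finding them is not charged.

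The output $X$ is an \emph{$\epsilon$-approximation} if $|x_{ij}-g_{ij}|\le\epsilon g_{ij}$ for all $i\ne j$. Equivalently, the matrix $Y$ with off-diagonal entries $-x_{ij}$ and zero row sums satisfies $|Y-A^{1/2}|\le\epsilon|A^{1/2}|$. The diagonal of $Y$ is obtained by additions only, as in the triplet representations of \cite{uno,due}.

The natural and U-based iterations with $X_0=0$ or $X_0=I$ are positive programs. So is CR, which can be written as
\[
 W_{k+1}=\tfrac14W_k(I-P_k)^{-1}W_k,\qquad P_{k+1}=P_k+\tfrac12W_{k+1},\qquad W_0=2P_0=N.
\]
Step (b) is included in order to cover its shifted version. Recomputing a diagonal from known row sums, as the GTH-like algorithm does, changes nothing in exact arithmetic.

\subsection{Component-wise bounds for matrix powers}
The next lemma turns spectral information into entry-wise estimates.

\begin{lemma}\label{lem:pow}
Let $P$ be an $n\times n$ stochastic matrix, $0<t\le1$ and $r\ge0$ an integer. Then
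\[
 P^r\le t^{1-n}(1+t)^r(I+P)^{n-1}.
\]
If the eigenvalues of $P$ other than $1$ have modulus at most $1-\delta$, then also
\[
 |P^r(I-P)|\le t^{1-n}(1-\delta+t)^r(I+P)^{n-1}.
\]
\end{lemma}
\begin{proof}
Let $\chi(x)=\prod_{i=1}^d(x-\gamma_i)$ with $|\gamma_i|\le\gamma\le1$ and $d\le n$. By Newton's interpolation formula,
\[
 x^r\equiv\sum_{j=0}^{d-1}h_{r-j}(\gamma_1,\ldots,\gamma_{j+1})\prod_{i=1}^j(x-\gamma_i)\pmod{\chi},
\]
where the complete symmetric polynomial $h_{r-j}$ is a sum of $\binom rj$ monomials of degree $r-j$. The moduli of these coefficients add up to at most $t^{1-n}(\gamma+t)^r$, and $|P-\gamma_iI|\le I+P$. For the first bound, let $\chi$ be the characteristic polynomial and $\gamma=1$. For the second, let the $\gamma_i$ be the eigenvalues other than $1$, so that $d\le n-1$ and $\chi(P)(I-P)=0$.
\end{proof}

\section{An iteration with products only}\label{sec:iter}
Starting from $X_0=B_0=0$, $E_0=\frac12N$ and $Q_0=\frac14N$, define
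\begin{equation}\label{eq:iter}
\begin{aligned}
 S_k&=B_k+2Q_k, & W_k&=(I+S_k)(B_k+Q_k),\\
 B_{k+1}&=S_k^2, & Q_{k+1}&=(I+S_k)W_kQ_k,\\
 E_{k+1}&=W_kE_k,\qquad & X_{k+1}&=X_k+E_k.
\end{aligned}
\end{equation}
One step takes five products of nonnegative matrices. As the proof below shows, this is Newton's method with an approximate inverse of $I-X_k$, in which the residuals are updated by recurrences and never formed as differences. The row sums of $X_k$ approach one only linearly. We therefore restore the missing mass at the end, by setting
\begin{equation}\label{eq:readout}
 \wt X_k=X_k+\frac{2}{1-\beta_k}E_k,\qquad \beta_0=0,\quad \beta_{k+1}=\tfrac14(1+\beta_k^2)^2.
\end{equation}
The constants $\beta_k$ do not depend on $N$ and, by induction, lie in $[0,0.3]$.

\begin{theorem}\label{th:upper}
The matrices $\wt X_k$ are stochastic and
\[
 |\wt X_k-G|\le(16/\delta)^n\,e^{-\delta(2^k-1)/2}\,G.
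\]
In particular, $\wt X_k$ is an $\epsilon$-approximation, of cost $5k$, as soon as
\[
 k\ge\log_2\Bigl(1+\frac2\delta\Bigl(n\ln\frac{16}\delta+\ln\frac1\epsilon\Bigr)\Bigr).
\]
\end{theorem}
\begin{proof}
The matrices in \eqref{eq:iter} are polynomials in $N$ with nonnegative coefficients. We use the same letters for these polynomials, in the variable $x$. By induction, $B_k$, $Q_k$ and $E_k$ are divisible by $x^{2^k}$.

Set $C_0=\frac12$ and $C_{k+1}=(1+S_k)C_k$. Then $Q_k=C_kE_k$, and we claim that
\begin{equation}\label{eq:inv}
 2C_k(1-X_k)=1-B_k,\qquad C_k\bigl((1-X_k)^2-(1-x)\bigr)=E_k.
\end{equation}
Both identities hold for $k=0$. If they hold for $k$, then
\begin{align*}
 2C_k(1-X_{k+1})&=1-B_k-2Q_k=1-S_k,\\
 C_k\bigl((1-X_{k+1})^2-(1-x)\bigr)&=E_k-(1-B_k)E_k+Q_kE_k=(B_k+Q_k)E_k,
\end{align*}
and multiplication by $1+S_k$ gives them for $k+1$.

Let $D_k=g-X_k$. Since $1-x=(1-X_k-D_k)^2$, from \eqref{eq:inv} we obtain
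\[
 D_k=E_k+B_kD_k+C_kD_k^2.
\]
As $D_k(0)=B_k(0)=0$, this equation determines the Taylor coefficients of $D_k$ recursively. It shows that they are nonnegative and vanish below degree $2^k$.

Put $y_k=D_k(1)=1-X_k(1)\in[0,1]$. Evaluating \eqref{eq:inv} at $x=1$ yields
\[
 E_k(1)=\tfrac12(1-B_k(1))y_k,\qquad Q_k(1)=\tfrac14(1-B_k(1))^2.
\]
Thus $S_k(1)=\frac12(1+B_k(1)^2)$, so that $B_k(1)=\beta_k$ and $\wt X_k(1)=1$. Hence $\wt X_k$ is stochastic.

Now let $\wt F_k(x)=\wt X_k(x)/x$. The series
\[
 \wt F_k-\Phi=\frac1x\Bigl(\frac{2E_k}{1-\beta_k}-D_k\Bigr)
\]
is the difference of two series with nonnegative coefficients, which vanish below degree $2^k-1$ and have the same sum $y_k\le1$. The partial sums $\sigma_r$ of its coefficients therefore satisfy $|\sigma_r|\le1$ and $\sigma_r\to0$. Let $P$ be any $n\times n$ stochastic matrix whose eigenvalues other than $1$ have modulus at most $1-\delta$. Summation by parts gives
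\[
 \wt F_k(P)-\Phi(P)=\sum_{r\ge2^k-1}\sigma_rP^r(I-P).
\]
By Lemma~\ref{lem:pow} with $t=\delta/2$, and by \eqref{eq:phi} with $\theta=1$,
\begin{equation}\label{eq:phierr}
\begin{aligned}
 |\wt F_k(P)-\Phi(P)|&\le(2/\delta)^n(1-\delta/2)^{2^k-1}(I+P)^{n-1}\\
 &\le(16/\delta)^ne^{-\delta(2^k-1)/2}\,\Phi(P).
\end{aligned}
\end{equation}
It remains to take $P=N$ and multiply by $N$.
\end{proof}

\section{A lower bound on the cost}\label{sec:lower}
In this section $N$ is symmetric and irreducible, so that $A$ is the Laplacian of a connected undirected weighted graph.

\begin{theorem}\label{th:lower}
Let $N$ be symmetric and irreducible. Let $0\le\epsilon<1$, $\tau=\ln\frac{1+\epsilon}{1-\epsilon}$ and $\lambda>2\tau$. Suppose that $A$ has eigenvalues
\[
 0<\mu_0<\mu_1<\cdots<\mu_r\le1,\qquad \mu_j\ge e^\lambda\mu_{j-1},\quad j=1,\ldots,r.
\]
Then the cost $m$ of any positive program whose output is an $\epsilon$-approximation satisfies
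\[
 2m+1\ge\frac{\omega}{1+\omega}\,r,\qquad \omega=\frac\lambda4-\frac{\tau^2}\lambda>0.
\]
\end{theorem}

We may assume that $r\ge1$ and that $\mu_0$ is the smallest positive eigenvalue of $A$. Put $\gamma=1-\mu_0>0$. Let $\bv_1,\ldots,\bv_{n-1}$ be orthonormal eigenvectors of $N$ orthogonal to $\ones$, with eigenvalues $\gamma_1,\ldots,\gamma_{n-1}$, the largest of which is $\gamma$.

We attach to each matrix $P$ of the program a rational function $p(x)$, its \emph{symbol}. The symbols of $I$ and $N$ are $1$ and $x$, and steps (a)--(d) produce $\alpha_1p_1+\alpha_2p_2$, $p$, $p_1p_2$ and $1/(\alpha-p)$, respectively. By induction, $P$ has constant row sums,
\begin{equation}\label{eq:symbol}
 P=\sum_ip(\gamma_i)\bv_i\bv_i^\top+\ones\bw^\top\quad\hbox{for some }\bw,
\end{equation}
and $p,p',p''$ are finite and nonnegative on $[0,\gamma]$. Only step (d) needs a comment. By \eqref{eq:symbol}, the numbers $p(\gamma_i)$ are eigenvalues of $P$, so that $|p(\gamma_i)|<\alpha$; in particular $p(x)\le p(\gamma)<\alpha$ on $[0,\gamma]$. It follows that
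\[
 f_P(z)=p(\gamma)-p(\gamma-z),\qquad 0\le z\le\gamma,
\]
is nonnegative, nondecreasing and concave.

\subsection{How much one operation can bend a graph}
Let $f\not\equiv0$ be smooth, nonnegative, nondecreasing and concave on $[0,\gamma]$. It is positive on $(0,\gamma]$, where we define
\[
 \eta=\frac{zf'}f\in[0,1],\qquad c=-\frac{z^2f''}f\ge0.
\]
Thus $\eta$ is the slope of the graph of $f$ in logarithmic scales. Denoting $z\frac{d}{dz}$ by a dot, we have
\begin{equation}\label{eq:eta}
 \dot\eta=\eta(1-\eta)-c.
\end{equation}
We say that a function $\Delta\ge0$ \emph{controls} $f$ if $c\le2\Delta$ and $-\dot\eta\le\Delta$ on $(0,\gamma]$. By convention, every $\Delta\ge0$ controls the zero function. The point of the next lemma is that one $\Delta$ serves all the matrices of the program, so that reusing a matrix many times gains nothing.

\begin{lemma}\label{lem:bend}
If $\Delta$ controls $f_1$ and $f_2$, it controls their nonnegative combinations. For a positive program of cost $m$ there is a function $\Delta\ge0$, with $\int_0^\gamma\Delta\dz\le m$, that controls $f_P$ for all the matrices $P$ of the program.
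\end{lemma}
\begin{proof}
Write $\eta_i,c_i$ for the quantities associated with $f_i$. Positive factors do not change them. For $f=f_1+f_2$, with $f_1,f_2\not\equiv0$ and $a_i=f_i/f$, we have $\eta=\sum a_i\eta_i$ and $c=\sum a_ic_i\le2\Delta$. By \eqref{eq:eta} and the convexity of the square,
\[
 -\dot\eta=\sum a_i(-\dot\eta_i)+\eta^2-\sum a_i\eta_i^2\le\Delta.
\]
This proves the first claim.

The functions $f_I=0$ and $f_N=z$ are controlled by $\Delta=0$. Steps (a) and (b) require no change of $\Delta$. We show that after a step (c) or (d) it is enough to replace $\Delta$ with $\Delta+\dot b$, for some nondecreasing function $b$ with values in $[0,1]$. Since $\int_0^\gamma\dot b\dz\le1$, this will prove the lemma. Below, $f_i=f_{P_i}$ and $f$ is the function attached to the new matrix.

Consider the inversion $(\alpha I-P_1)^{-1}$, and set $d=\alpha-p_1(\gamma)>0$. If $f_1\equiv0$, then $f\equiv0$. Otherwise $f$ is a positive multiple of $b=f_1/(d+f_1)$. Direct differentiation gives $\dot b=b(1-b)\eta_1\ge0$, $\eta=(1-b)\eta_1$, and
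\[
 -\dot\eta=(1-b)(-\dot\eta_1)+\dot b\,\eta_1\le\Delta+\dot b,\qquad
 c=(1-b)c_1+2\dot b\,\eta_1\le2(\Delta+\dot b).
\]

Consider the product $P_1P_2$. If one of the two symbols is constant, then $f$ is a multiple of $f_1$ or $f_2$. Otherwise we may normalize so that $p_1(\gamma)=p_2(\gamma)=1$. Then $0\le f_i\le1$ and $f=f_1+f_2-f_1f_2$. The functions
\[
 a_1=\frac{f_1(1-f_2)}f,\qquad a_2=\frac{f_2(1-f_1)}f,\qquad b=\frac{f_1f_2}f
\]
are nonnegative and add up to one, and differentiation gives
\[
 \eta=\sum a_i\eta_i,\qquad c=\sum a_ic_i+2b\eta_1\eta_2,\qquad \dot b=b\sum(1-a_i)\eta_i\ge0.
\]
Since $\sum(1-a_i)\ge1$ and $\eta_i\ge\eta_1\eta_2$, we have $b\eta_1\eta_2\le\dot b$, whence $c\le2(\Delta+\dot b)$. The Cauchy--Schwarz inequality gives $\eta^2\le(1-b)\sum a_i\eta_i^2$. Therefore, by \eqref{eq:eta},
\begin{align*}
 -\dot\eta&=\sum a_i(-\dot\eta_i)+2b\eta_1\eta_2+\eta^2-\sum a_i\eta_i^2\\
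 &\le\Delta+b\Bigl(2\eta_1\eta_2-\sum a_i\eta_i^2\Bigr)\le\Delta+b\sum(1-a_i)\eta_i^2\le\Delta+\dot b.\qedhere
\end{align*}
\end{proof}

\subsection{From entries to eigenvalues}
Accurate entries give accurate eigenvalues. For symmetric Laplacians this is immediate from the quadratic form. Shifts destroy symmetry, and the following lemma takes care of them.

\begin{lemma}\label{lem:form}
Let $X$ be the sum of a real symmetric matrix and $\ones\bw^\top$, and let $X\ones=\xi\ones$. If $\bv^\top\ones=0$, then
\[
 \sum_{i<j}\min(x_{ij},x_{ji})(v_i-v_j)^2\le\bv^\top(\xi I-X)\bv\le\sum_{i<j}\max(x_{ij},x_{ji})(v_i-v_j)^2.
\]
\end{lemma}
\begin{proof}
The middle term equals $\sum_{i,j}x_{ij}v_i(v_i-v_j)$. Since $x_{ij}-x_{ji}=w_j-w_i$, we have
\[
 x_{ij}=\min(x_{ij},x_{ji})+(w_j-w_i)_+=\max(x_{ij},x_{ji})-(w_i-w_j)_+,
\]
where $a_+=\max(a,0)$. So it suffices to prove that $\sum_{i,j}(w_j-w_i)_+v_i(v_i-v_j)\ge0$ for every $\bw$. With $T_s=\{j:w_j>s\}$, this sum is the integral over $s\in\mathbb R$ of
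\[
 \sum_{i\notin T_s}\sum_{j\in T_s}v_i(v_i-v_j)=|T_s|\sum_{i\notin T_s}v_i^2+\Bigl(\sum_{j\in T_s}v_j\Bigr)^2\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $X$ be the output, $p$ its symbol and $\xi$ its row sum. Set $\phi(z)=\xi-p(\gamma-z)$ and $z_j=\mu_j-\mu_0\in[0,\gamma]$. If $\bv$ is one of the $\bv_i$ and $A\bv=\mu_j\bv$, then $\bv^\top(\xi I-X)\bv=\phi(z_j)$ by \eqref{eq:symbol}, while
\[
 \sum_{k<l}g_{kl}(v_k-v_l)^2=\bv^\top(I-G)\bv=\sqrt{\mu_j}.
\]
Since $G$ is symmetric and $X$ is an $\epsilon$-approximation, Lemma~\ref{lem:form} gives
\begin{equation}\label{eq:values}
 (1-\epsilon)\sqrt{\mu_j}\le\phi(z_j)\le(1+\epsilon)\sqrt{\mu_j},\qquad j=0,\ldots,r.
\end{equation}
In particular $\phi(0)>0$. Constants are controlled by any $\Delta\ge0$, so the function $\Delta$ of Lemma~\ref{lem:bend} controls $\phi=f_X+\phi(0)$. From now on $\eta$ and $c$ refer to $\phi$. We have $\eta(0)=0$ and $\eta(\gamma)\le1$. Using \eqref{eq:eta} and the identity $|\dot\eta|=\dot\eta+2(-\dot\eta)_+$, we find that
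\begin{equation}\label{eq:budget}
 \int_0^\gamma\eta(1-\eta)\dz\le2m+1,\qquad \int_0^\gamma|\dot\eta|\dz\le2m+1.
\end{equation}

Fix $j\in\{1,\ldots,r\}$ and let all integrals be taken over $[z_{j-1},z_j]$. Put $\lambda_j=\ln(\mu_j/\mu_{j-1})\ge\lambda$ and
\[
 L=\int\eta\dz=\ln\frac{\phi(z_j)}{\phi(z_{j-1})},\qquad K_j=\int\eta(1-\eta)\dz.
\]
By \eqref{eq:values}, $|L-\lambda_j/2|\le\tau$. Hence $0<L<\lambda_j$ and
\[
 \frac{L(\lambda_j-L)}{\lambda_j}\ge\frac{\lambda_j}4-\frac{\tau^2}{\lambda_j}\ge\omega.
\]
Moreover $z_j/z_{j-1}\ge\mu_j/\mu_{j-1}$, the left-hand side being infinite for $j=1$, so that $\int(1-\eta)\dz\ge\lambda_j-L$. If $\eta_-$ and $\eta_+$ are the minimum and the maximum of $\eta$ on the interval, then $K_j\ge(1-\eta_+)L$ and $K_j\ge\eta_-(\lambda_j-L)$. Consequently
\[
 1\le\eta_+-\eta_-+K_j\Bigl(\frac1L+\frac1{\lambda_j-L}\Bigr)\le\int|\dot\eta|\dz+\frac{K_j}\omega.
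\]
Summing over $j$ and using \eqref{eq:budget}, we get $r\le(2m+1)(1+1/\omega)$.
\end{proof}

\begin{remark}\rm
Another normalization of $A$ multiplies all the $\mu_j$ by the same factor and leaves them at most $2$. If $e^\lambda\ge2$, it thus decreases $r$ by at most one. The proof also applies to $A^\alpha$ for $0<\alpha<1$. In that case $|L-\alpha\lambda_j|\le\tau$, and one takes $\omega=(\alpha\lambda-\tau)((1-\alpha)\lambda-\tau)/\lambda$, provided that both factors are positive.
\end{remark}

\section{On the sharpness of the bounds}\label{sec:sharp}
We use two families of matrices. The first is the Laplacian of the path with $n$ nodes, divided by $4$. Its eigenvalues are $\sin^2(k\pi/2n)$, $k=0,\ldots,n-1$, so that $\delta\ge n^{-2}$.

The second is an instance of the construction of Soules \cite{soules}. For $j=2,\ldots,n$, let $\Pi_j$ have $I-\frac1j\ones\ones^\top$ as its leading $j\times j$ block and zeros elsewhere. These are orthogonal projectors with nested ranges and nonpositive off-diagonal entries. For $q>1$ define the \emph{graded} Laplacian
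\[
 A_{n,q}=\sum_{j=2}^n(a_j-a_{j+1})\Pi_j,\qquad a_j=q^{1-j}\ \ (2\le j\le n),\quad a_{n+1}=0.
\]
Its eigenvalues are $a_2,\ldots,a_n,0$, its off-diagonal entries are negative, and its diagonal entries are less than one. Here $\delta=q^{1-n}$.

\begin{corollary}\label{cor:tight}
Fix $0<\epsilon\le\frac14$. The least cost of a positive program giving an $\epsilon$-approximation is $\Theta(\log n)$ for the path and $\Theta(n)$ for $A_{n,6}$. In both cases this is $\Theta(\log(n/\delta))$, and it is attained by \eqref{eq:iter}--\eqref{eq:readout}.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:upper}. For the lower bounds it is enough to take $\epsilon=\frac14$. With $\lambda=\ln6$ we have $\omega>\frac14$, so that $2m+1\ge r/5$. For $A_{n,6}$ we may take $r=n-2$. For the path we select the eigenvalues with $k=1,4,16,\ldots$ Consecutive ratios exceed $6$, since $\sin4x/\sin x=4\cos x\cos2x>\sqrt6$ for $0<x\le\pi/8$. This gives $r=\lfloor\log_4(n-1)\rfloor$.
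\end{proof}

\begin{remark}\rm
The term $\log\log(1/\epsilon)$ in Theorem~\ref{th:upper} is necessary, for a classical reason, if the program uses no shifts and its scalars do not depend on $N$. After $m$ products and inversions, all the symbols can be written over a common denominator with degrees at most $2^m$. Applying the program to $A=\mu\Pi_2$, with $n=2$ and $\frac14\le\mu\le\frac12$, yields a rational approximation of $\sqrt\mu$ of degree at most $2^m$ and relative error $\epsilon$. By Zolotarev's solution of this approximation problem, see \cite{gawlik}, $2^m$ is at least a constant times $\log(1/\epsilon)$.
\end{remark}

\subsection{The price of avoiding cancellation}
The following corollary shows that no rearrangement can turn the scaled Newton iteration into a positive program with bounded cost per step.

\begin{corollary}\label{cor:gap}
For $A=A_{n,6}$ and $0<\epsilon\le\frac14$, the scaled Newton iteration gives a matrix $Y$ with $|Y-A^{1/2}|\le\epsilon|A^{1/2}|$ after $O(\log n+\log\log(1/\epsilon))$ products and inversions. Any positive program needs at least $(n-7)/10$.
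\end{corollary}
\begin{proof}
The lower bound is $2m+1\ge(n-2)/5$. For the upper bound we recall the standard analysis of scaling \cite{bx,gawlik}. Let $R_0=\delta^{1/4}$, $\ell_0=\frac14\ln(1/\delta)$, and
\[
 R_{k+1}(\mu)=\frac{R_k(\mu)+\mu/R_k(\mu)}{2\sqrt{\cosh\ell_k}},\qquad \ell_{k+1}=\tfrac12\ln\cosh\ell_k.
\]
By induction, $R_k>0$ on $[0,1]$ and $|\ln(R_k(\mu)/\sqrt\mu)|\le\ell_k$ on $[\delta,1]$. Moreover $\ell_{k+1}\le\min(\ell_k/2,\ell_k^2/4)$. Hence, after $O(\log n+\log\log(1/\epsilon))$ steps, the function $\psi(\mu)=\mu/R_k(\mu)$ approximates $\sqrt\mu$ on $[\delta,1]$ with relative error at most $\epsilon/3$, and $\psi(0)=0$. Take
\[
 Y=\psi(A)=\sum_{j=2}^n\bigl(\psi(a_j)-\psi(a_{j+1})\bigr)\Pi_j.
\]
Since $\sqrt{a_{j+1}}\le\frac12\sqrt{a_j}$, each coefficient approximates $\sqrt{a_j}-\sqrt{a_{j+1}}$ with relative error at most $\epsilon$. No two matrices $\Pi_j$ have entries of opposite signs in the same position, so the same bound holds for the entries of $Y$.
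\end{proof}

\subsection{The exact worst case}
The constant in Theorem~\ref{th:lower} cannot be improved when the scales are far apart.

\begin{theorem}\label{th:exact}
Let $n\ge2$, $0\le\epsilon<1$ and $m=\lfloor n/2\rfloor-1$. For every irreducible $N$ of order $n$, symmetric or not, some positive program of cost $m$ gives the off-diagonal entries of $G$ exactly. If $q$ is large enough, depending on $n$ and $\epsilon$, then no positive program of smaller cost gives an $\epsilon$-approximation for $A_{n,q}$.
\end{theorem}
\begin{proof}
Choose $q=e^\lambda$ so large that $\omega>n$. Theorem~\ref{th:lower}, with $r=n-2$, shows that the cost $m'$ of any program satisfies $2m'+1>n-3$. Hence $m'\ge\lceil(n-3)/2\rceil=m$.

For the first claim we use a rational interpolant of Newman's type \cite{newman}. Let $\mu_1,\ldots,\mu_{n-1}$ now denote all the nonzero eigenvalues of $A$, and write
\[
 \prod_{i=1}^{n-1}\bigl(y+\sqrt{\mu_i}\bigr)=U(y^2)+yV(y^2).
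\]
This polynomial is real and its zeros lie in the open left half-plane. By the Hermite--Biehler theorem \cite[Chapter XV]{gant}, $U$ and $V$ have positive coefficients and simple, negative, interlacing zeros, the one nearest to the origin belonging to $U$. Since $\deg V=m$ and $\deg U\in\{m,m+1\}$, it follows that
\[
 \psi(\mu):=\frac{U(\mu)}{V(\mu)}=a+b\mu-\sum_{i=1}^m\frac{c_i}{t_i+\mu},\qquad b\ge0,\quad c_i,t_i>0,\quad \psi(0)>0.
\]
Let $Z=A^{1/2}$. By the Cayley--Hamilton theorem, $Z$ annihilates $\prod_i(\sqrt{\mu_i}I-Z)=U(A)-ZV(A)$. The kernel of $Z$ is spanned by $\ones$ and $V(A)$ is invertible, so $\psi(A)-Z=\ones\bw^\top$ for some $\bw$. Multiplying on the left by the stationary distribution of $N$ shows that $\bw$ is $\psi(0)$ times this distribution, so $\bw>0$. Thus $G=I-Z$ agrees off the diagonal with
\[
 bN+\sum_{i=1}^mc_i\bigl((1+t_i)I-N\bigr)^{-1}+\ones\bw^\top,
\]
which is the output of a positive program of cost $m$.
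\end{proof}

This program needs the spectrum of $A$, and serves only to show that the lower bound is exact.

\section{On the propagation of rounding errors}\label{sec:round}
Although nothing cancels in \eqref{eq:iter}, the elementary bound on relative errors grows by a factor $4$ at each step. Over the whole run this amounts to a power of $1/\delta$. The estimate for the fixed-point iterations in \cite[Section 6]{due} also deteriorates, like the reciprocal of one minus the convergence rate. Here we show that restarts reduce the dependence on $\delta$ to a squared logarithm, without changing the order of the cost.

We assume the standard model of floating-point arithmetic, with unit roundoff $u$ and no underflow or overflow, and that the entries of $N$ are given with relative error at most $u$. Any positive lower bound for $\delta$ may be used in its place. Set
\[
 M=\max\bigl(16,\lceil n+\ln(1/u)\rceil\bigr),\quad \theta=1-\frac1M,\quad s=\lceil\log_2(M^3+1)\rceil,\quad J=\Bigl\lceil\frac{\ln(3/\delta)}{\ln M}\Bigr\rceil.
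\]
With the polynomials of Section~\ref{sec:iter}, let $F=X_s/x$, $\wt F=\wt X_s/x$ and $R=2C_s$. They are evaluated at a matrix $P$ with $6s$ products, by running \eqref{eq:iter} from $Q_0=\frac14P$ and $E_0=\frac12I$ together with the recurrence for $C_k$. The resulting method is Algorithm~\ref{alg:restart}.

\begin{algorithm}
 \textbf{Input:} the stochastic matrix $N$ and the parameters $M,\theta,s,J$\;
 \textbf{Output:} an approximation $X$ to $G$\;
 Set $P_0=H_0=N$\;
 \For{$j=0,1,\ldots,J-1$}{
  compute $F_j=F(\theta P_j)$ and $R_j=R(\theta P_j)$\;
  obtain $P_{j+1}$ by dividing each row of $P_jR_j^2$ by its sum\;
  $H_{j+1}=H_jR_j/M$\;}
 $X=\theta\sum_{j<J}H_jF_j+H_J\wt F(P_J)$.
 \caption{Restarted iteration with products only}\label{alg:restart}
\end{algorithm}

\begin{theorem}\label{th:round}
Algorithm~\ref{alg:restart} performs $O(\log(n/\delta)+\log\log(1/u))$ matrix products and no inversion. There is an absolute constant $C$ such that, if $CJ^2M^{14}u\le1$, the computed matrix satisfies $|X-G|\le CJ^2M^{14}u\,G$.
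\end{theorem}
\begin{proof}
The number of products is $O(Js)=O(\log M+\log(1/\delta))$, which is the first claim.

\emph{An exact formula.} For $L\ge1$ let $T_L(x)=x/(1+(L-1)(1-x))$. These functions map stochastic matrices to stochastic matrices, and $T_L\circ T_{L'}=T_{LL'}$. From $T_M(x)=x/(M(1-\theta x))$ and $1-T_M(x)=(1-x)/(1-\theta x)$ we get
\[
 \Phi(x)=\theta\,\Phi(\theta x)+M^{-1}(1-\theta x)^{-1/2}\,\Phi(T_M(x)).
\]
Define $P_j^*=T_{M^j}(N)$, $H_0^*=N$ and $H_{j+1}^*=H_j^*(I-\theta P_j^*)^{-1/2}/M$. Applying the identity $J$ times gives
\begin{equation}\label{eq:exact}
 G=\theta\sum_{j<J}H_j^*\,\Phi(\theta P_j^*)+H_J^*\,\Phi(P_J^*).
\end{equation}

\emph{Truncation errors.} By \eqref{eq:inv}, we have
\[
 \Phi-F=D_s/x,\qquad (1-x)^{-1/2}-R=(1-x)^{-1/2}(B_s+2C_sD_s).
\]
Both series have nonnegative coefficients, which vanish below degree $M^3$. These coefficients are at most one, because those of $F$ and $R$ are nonnegative. For any stochastic $P$, Lemma~\ref{lem:pow} with $t=1/(2M)$ and \eqref{eq:phi} give
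\[
 \sum_{r\ge M^3}\theta^rP^r\le(32M)^ne^{-M^2/2}\,\Phi(\theta P)\le u\,\Phi(\theta P),
\]
where we used $n\ln(32M)+\ln(1/u)\le M\ln(32M)\le M^2/2$. Since $\Phi(\theta P)\le(I-\theta P)^{-1/2}$, the matrices $F(\theta P)$ and $R(\theta P)$ approximate $\Phi(\theta P)$ and $(I-\theta P)^{-1/2}$ with component-wise relative error at most $u$. The eigenvalues of $P_J^*$ other than $1$ have modulus at most $1/(M^J\delta-1)\le\frac12$. So, by \eqref{eq:phierr}, $\wt F(P_J^*)$ approximates $\Phi(P_J^*)$ with relative error at most $32^ne^{-M^3/4}\le u$.

\emph{Rounding errors.} For nonnegative matrices with the same zero pattern, let $d(P,P')=\max|\ln(p_{ij}/p'_{ij})|$ over the nonzero entries. In this distance, the error of a sum is at most the larger error of its terms, and the error of a product is at most the sum of the errors of its factors. Rounding adds $O(nu)$. Hence one step of \eqref{eq:iter}, or of the recurrences for $C_k$ and $\beta_k$, turns an error $e$ into at most $4e+O(nu)$. Since $4^s=O(M^6)$, an error $\zeta$ in the argument of $F$, $\wt F$ or $R$ yields an error
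\begin{equation}\label{eq:inner}
 O\bigl(M^6(\zeta+nu)\bigr)
\end{equation}
in the computed value.

Let $\check P_j$ be the stochastic matrix obtained by normalizing exactly the rows of the computed $P_j$, with $\check P_0=N$. Its distance from the computed $P_j$ is $O(nu)$. Normalizing the rows of a matrix at most doubles its distance from a stochastic matrix. Therefore \eqref{eq:inner} and the truncation bound give
\[
 d\bigl(\check P_{j+1},T_M(\check P_j)\bigr)=O(M^7u).
\]
We now use the following perturbation theorem \cite{axy}, in the form stated in \cite[Section 2.2]{toolbox}. If the off-diagonal entries and the row sums of a nonsingular M-matrix with nonnegative row sums change by factors in $[e^{-\zeta},e^\zeta]$, then the entries of its inverse change by factors in $[e^{-(2n-1)\zeta},e^{(2n-1)\zeta}]$. Applied to $I+(L-1)(I-P)$, whose row sums are one, it shows that
\[
 d\bigl(T_L(P),T_L(P')\bigr)\le2n\,d(P,P')
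\]
for stochastic $P,P'$, uniformly in $L$. Thus the errors of successive restarts add up instead of multiplying:
\[
 d(\check P_j,P_j^*)\le\sum_{i<j}d\Bigl(T_{M^{j-i-1}}(\check P_{i+1}),\,T_{M^{j-i-1}}\bigl(T_M(\check P_i)\bigr)\Bigr)=O(JM^8u).
\]
By \eqref{eq:inner} and the truncation bounds, the computed $F_j$, $R_j$ and $\wt F(P_J)$ are within distance $O(JM^{14}u)$ of the corresponding factors in \eqref{eq:exact}. Each term of \eqref{eq:exact} has at most $J+2$ factors, so $d(X,G)=O(J^2M^{14}u)$.
\end{proof}

The number of bits lost is therefore $O(\log n+\log\log(3/\delta)+\log\log(1/u))$. The exponent $14$ comes from crude estimates. The theorem is an asymptotic statement and gives no useful figure in double precision.

\section{Conclusions}\label{sec:concl}
Sums and products of nonnegative matrices are enough to compute the square root of a singular M-matrix with a positive null vector, component-wise and with quadratic convergence. For connected undirected graphs, no cancellation-free combination of whole-matrix sums, products, inversions and shifts can avoid a cost proportional to the number of well-separated scales in the spectrum. The initial phase of length $\log(1/\delta)$, which scaling removes from Newton's method, is thus unavoidable for such algorithms on paths and graded graphs.

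We have not carried out numerical experiments. It remains open whether the iteration of Section~\ref{sec:iter} satisfies an error bound like that of Theorem~\ref{th:round} without restarts, if its row sums are reset to their known values at every step.

\end{document}
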